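# The Limits of Symmetry Breaking in Scenario Decomposition with Identical Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $n$ customers are assigned to $M$ identical vehicles before uncertainty is revealed, the Lagrangian dual of the non-anticipativity constraints equals the wait-and-see bound. The usual remedy for symmetry is to keep one labeling of each plan. We ask how much of the gap the best labeling rule can close. Suppose that each scenario has an optimal plan with $M$ routes of equal size, that moving $t$ customers away from this plan costs at most $\Gamma t$, and that the customers are numbered at random. For fixed $M$, we prove that every rule, linear or not, raises the bound by $O(\Gamma\sqrt{n\log n})$ in expectation. A rule that may use $L\ge M$ labels raises it by $O(\Gamma M n^{2/3}(\log L)^{1/3})$. On a random family of instances with a gap of order $n$, the first estimate also holds and is tight up to $\sqrt{\log n}$: sorting the routes by size gains order $\sqrt n$. In contrast, multipliers on a label-free matrix close a constant fraction of the gap whenever the excess costs are within constant factors of the distance to the scenario optima. The main proof combines necklace splitting with concentration of measure.

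**Keywords:** mixed-integer stochastic programming, Lagrangian duality, symmetry breaking, orbitopes, Borsuk–Ulam theorem

## 1 Introduction

Many planning problems distribute tasks among identical resources before demand is known. Customers are given to drivers, surgeries to operating rooms, and jobs to machines. The cost depends on which tasks are grouped together, and the names of the resources are irrelevant. Scenario decomposition, however, coordinates the scenarios through variables that carry these names.

The study of Lagos [12] shows the effect. On a server location problem, the Subgradient Algorithm (SA) improves its initial lower bound and sometimes proves optimality. On the Two-Stage Stochastic Assignment and Team-Orienteering Problem (TSSATOP) of Song et al. [18], it fails to improve that bound on any of 30 instances. Lagos suggests that this may be inherent to stochastic routing. The symmetry of the vehicles already explains it (Proposition 1).

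The same study handles symmetry in its consensus function by sorting the routes, first by size and then lexicographically. It is natural to impose this rule on the scenario subproblems too. Would it repair the bound? Would any rule?

### 1.1 Preliminaries

Let $n\ge M\ge2$ and $[M]=\{1,\dots,M\}$. An *assignment* is a vector $u\in[M]^n$, and $x(u)$ is its 0/1 matrix, with one row per customer. The *plan* $\langle u\rangle$ is the partition of the customers induced by $u$. We call its classes *routes*, and $\mathcal P$ is the set of plans. With $H$ the Hamming distance, the *transfer distance*

$$d(P,Q):=\min\{H(u,v)\mid \langle u\rangle=P,\ \langle v\rangle=Q\}$$

counts the customers that must move to turn $P$ into $Q$. It is a metric, and the minimum can be attained with any prescribed assignment $u$ of $P$.

Scenario $k\in[K]$ has probability $p_k>0$ and cost $F_k:\mathcal P\to\mathbb R\cup\{+\infty\}$. The optimal value, assumed finite, and the wait-and-see bound are

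$$\mathrm{OPT}:=\min_{P}\sum_kp_kF_k(P),\qquad \mathrm{WS}:=\sum_kp_k\min_PF_k(P).$$

Suppose that plans are encoded by vectors $\varphi(P)$ and that we dualize the agreement of these vectors across scenarios. By linear programming duality, as in [3], the resulting bound is

$$\begin{aligned}\mathrm{LD}(\varphi)&:=\max\Big\{\sum_kp_k\min_P\big(F_k(P)+\lambda_k^\intercal\varphi(P)\big)\ \Big|\ \sum_kp_k\lambda_k=0\Big\}\\&=\min\Big\{\sum_kp_k\,\mathbb EF_k(Q_k)\ \Big|\ \mathbb E\varphi(Q_1)=\dots=\mathbb E\varphi(Q_K)\Big\},\end{aligned}\tag{1}$$

where the $Q_k$ are random plans. It lies between WS and OPT.

A *labeling rule with $L\ge M$ labels* is any map $\sigma:\mathcal P\to[L]^n$ with $\langle\sigma(P)\rangle=P$. We write $\mathrm{LD}(\sigma)$ for the bound (1) with $\varphi(P)=x(\sigma(P))$. Any system of symmetry-breaking constraints that retains every plan contains such a rule, and retaining further assignments can only lower the bound. Four examples are the following.

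- The *lexicographic rule* orders the routes by their smallest customers.
- The *size rule* orders them by decreasing size, with lexicographic tie-breaking. This is the heuristic of [18] used in [12].
- An *alignment rule* selects the assignment nearest to a reference assignment, with ties broken in a fixed order.
- The *representatives rule* names each route after its smallest customer, so $L=n$.

### 1.2 Research Motivations and Contributions

Without a rule, each scenario can average over the relabelings of its optimal plan, and all these averages coincide. A rule forbids this. The question is whether the scenarios can still reach exactly the same mean by using plans *near* their optima. Approximate agreement is not enough, since the multipliers in (1) are unbounded.

Our main result is that they can, under every rule. For fixed $M$ and $L=M$, there is one matrix that is a convex combination of admissible assignments within distance $O(\sqrt{n\log n})$ of a typical plan (Theorem 1). With $L$ labels, the distance is at most $5Mn^{2/3}(\ln L)^{1/3}$ on average (Theorem 2). These estimates bound the dual of any instance whose scenario optima have nearly equal routes and whose costs grow at most linearly with $d$, when the customers are numbered at random (Theorem 3).

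We then show that the obstacle is the use of labels. Under a two-sided linear growth condition, a label-free encoding closes a fraction of the gap that is independent of $n$, $M$ and $K$ (Theorem 4). On a random family with fixed $M$, Theorem 5 gives the following expected bounds.

| Formulation | Bound |
|---|---|
| No rule | $0$ |
| Lexicographic rule | at most $M$ |
| Size rule | $\Omega(\sqrt n)$ |
| Any fixed rule with $M$ labels | $O(\sqrt{n\log n})$ |
| Best alignment rule, chosen in hindsight | $O(\sqrt{n\log n}+n/\sqrt K)$ |
| Label-free multipliers, and OPT | $\Theta(n)$ |

Section 2 reviews related work. Section 3 treats labeling rules and Section 4 the label-free dual. Section 5 compares them on the random family, and Section 6 lists limitations and open questions.

## 2 Literature Review

Dual decomposition for stochastic integer programs is due to Carøe and Schultz [3]. Cifuentes et al. [4] close its duality gap by dualizing additional monomial equalities, possibly exponentially many, and bound the intermediate levels for packing and covering problems. Zhang and Jiang [21] obtain strong duality by replacing the linear multiplier terms with more general ones. Our label-free dual is an encoding of this general kind. Dey et al. [5] analyze dual decomposition on random packing programs.

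Kaibel and Pfetsch [11] describe the convex hull of the lexicographically ordered assignments, and Campêlo et al. [2] study the representatives formulation. Ordering resources by load is used in stochastic surgery scheduling [19]. Kaibel et al. [10] point out that averages over orbits cause weak linear programming bounds, and they discuss models with variables on pairs.

The closest work in motivation is that of Verdugo et al. [20]. For makespan scheduling, they show that a symmetric formulation resists the sum-of-squares hierarchy, whereas suitable symmetry-breaking inequalities let the Sherali–Adams hierarchy give an approximation scheme. We obtain the opposite conclusion for scenario decomposition. We are not aware of an earlier bound on this dual that holds for all labeling rules.

Dym et al. [7] show that continuous canonical forms do not exist for several group actions. A discontinuity alone does not bound (1): we need many discontinuities that produce exactly the same mean.

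We borrow from Alon's necklace splitting theorem [1] the space of cut necklaces and the idea of treating prime factors one at a time. The principle that equivariant maps have large zero sets appears in Gromov's waist theorem [9]. The matrix in Section 4 is the one used for $k$-means by Peng and Wei [17], and our estimate for it is in the spirit of Meilă's comparisons of distances between clusterings [15].

## 3 Labeling Rules

We first reduce the question to a geometric quantity that depends only on the rule. We then bound this quantity and return to the Lagrangian dual.

### 3.1 The Radius of a Rule

For a matrix $z$ and a plan $P$, define

$$r_\sigma(z,P):=\min\big\{R\ \big|\ z\in\operatorname{conv}\{x(\sigma(Q))\mid d(Q,P)\le R\}\big\},$$

with value $+\infty$ if no such $R$ exists. The triangle inequality and convexity give

$$r_\sigma(z,P)\le r_\sigma(z,P')+d(P,P'),\qquad r_\sigma\Big(\sum_l\theta_lz^l,P\Big)\le\max_lr_\sigma(z^l,P),\tag{2}$$

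for convex weights $\theta_l$. The second line of (1) gives, for any plans $P_k$ and any $z$ with finite radius,

$$\mathrm{LD}(\sigma)\le\sum_kp_k\max\{F_k(Q)\mid d(Q,P_k)\le r_\sigma(z,P_k)\}.\tag{3}$$

The *radius* of $\sigma$ is $\rho(\sigma):=\min_z\mathbb E\,r_\sigma(z,\langle U\rangle)$, where $U$ is uniform on $[M]^n$.

Two cases are elementary. The first is the standard averaging argument.

**Proposition 1.** *Without a rule, the Lagrangian dual of the assignment formulation equals* WS. *For the lexicographic rule, there is a matrix $z$ with $r_\sigma(z,P)\le M$ for all $P$.*

*Proof.* See Appendix A.1. □

The TSSATOP formulation stated in [12] is invariant under permutations of the vehicles. Hence no choice of step sizes could have improved its initial bound.

We use McDiarmid's bounded differences inequality [14] in the following form.

**Lemma 1.** *Let $g$ be a real function of $N$ independent random variables that changes by at most $c$ when one variable changes. Each tail $\mathbb P(\pm(g-\mathbb Eg)\ge s)$ is at most $\exp(-2s^2/(Nc^2))$. Moreover:*

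*(a) if $\mathbb P(g\le R)\ge\beta>0$, then $\mathbb Eg\le R+c\sqrt{N\ln(1/\beta)/2}$;*

*(b) for $J$ such functions, $\mathbb E\max_j(g_j-\mathbb Eg_j)\le c\sqrt{N\ln(J)/2}$.*

Part (a) is a rearrangement of the lower tail. Part (b) is the usual consequence of the underlying estimate $\mathbb Ee^{\theta(g-\mathbb Eg)}\le e^{\theta^2Nc^2/8}$.

### 3.2 Rules with $M$ Labels

By Lemma 1(a), it suffices to find one matrix that has small radius on a polynomially small fraction of the assignments. We obtain it from two propositions. The first finds many places where labels cancel. The second turns these cancellations into a common mean.

We need the following case of Dold's theorem [6], [13, Section 6.2]. Let $m$ be prime, and let $V$ be a real representation of $\mathbb Z_m$ of dimension $h\ge1$ with no nonzero fixed vector. Then every continuous equivariant map from the join of $h+1$ copies of $\mathbb Z_m$ to $V$ has a zero.

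Let $g\in\mathbb Z_m$ act on $\mathbb Z_m^n$ by adding $g$ to every coordinate. Given $f:\mathbb Z_m^n\to V$, call $t$ *neutral* if there is a set $I\subseteq[n]$ with $|I|\le h$ such that

$$0\in\operatorname{conv}\{f(t')\mid t'\text{ agrees with }t\text{ outside }I\}.$$

**Proposition 2.** *If $f(t+g)=g\cdot f(t)$ for all $t$ and $g$, then a fraction at least $m^{-(h+1)}n^{-h}$ of the points of $\mathbb Z_m^n$ are neutral.*

*Proof.* Fix $t$. A point $\xi$ of the join consists of weights $\tau_0,\dots,\tau_h\ge0$ summing to one and colors $g_0,\dots,g_h\in\mathbb Z_m$, where $g_l$ is ignored if $\tau_l=0$. Cut $[0,n]$ into consecutive intervals of lengths $n\tau_l$, colored $g_l$.

Let $e_1,\dots,e_n$ be independent, where $e_i$ is the color of a uniform point of $[i-1,i]$. The map $\xi\mapsto\mathbb Ef(t+e)$ is continuous and equivariant, so it has a zero.

At this zero, let $I$ be the set of indices $i$ for which $(i-1,i)$ contains a cut. Then $|I|\le h$. Let $e_i^*$ be the color immediately to the right of $i-1$. Outside $I$ we have $e=e^*$ almost surely, so $t+e^*$ is neutral.

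The sequence $e^*$ changes value at most $h$ times, and there are at most $m^{h+1}n^h$ such sequences. Since $t$ was arbitrary, that many translates of the neutral set cover $\mathbb Z_m^n$. □

Write $M=m_1\cdots m_s$ as a product of primes, and set

$$A_j=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_j},\qquad B_j=\mathbb Z_{m_{j+1}}\times\dots\times\mathbb Z_{m_s}.$$

Identifying $[M]$ with $A_j\times B_j$, an assignment is a pair $(w,v)\in A_j^n\times B_j^n$. The next proposition removes the dependence of the mean on one factor at a time. We write $z_i$ for row $i$ of $z$.

**Proposition 3.** *For each $j\in\{0,\dots,s\}$ there are an integer $a_j$, a finite set $E_j\subset[0,1]$ and a constant $C_j$, all independent of $n$ and of the rule, with the following property. For every rule $\sigma$ with $M$ labels and every $v\in B_j^n$, there are $z\in E_j^{n\times M}$ and $\psi:B_j\to E_j^M$ such that:*

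*(a) $z_i=\psi(v_i)$ for all but at most $a_j$ customers $i$;*

*(b) $\mathbb E_w\,r_\sigma(z,\langle w,v\rangle)\le C_j\sqrt{n\ln n}$, for $w$ uniform on $A_j^n$.*

*Proof.* For $j=0$, take $z=x(\sigma(\langle v\rangle))$. Customers with the same $v_i$ have the same row, so we may use $a_0=C_0=0$ and $E_0=\{0,1\}$.

Assume the statement for $j-1$. Put $m=m_j$, so that $B_{j-1}=\mathbb Z_m\times B_j$, and fix $v\in B_j^n$. For each $t\in\mathbb Z_m^n$, the hypothesis applied to $(t,v)$ gives a pair $(z^t,\psi^t)$.

The plan $\langle w,t,v\rangle$ is unchanged when $t$ is replaced by $t+g$, and the action of $\mathbb Z_m$ on $\mathbb Z_m^n$ is free. We can therefore choose the pair for one $t$ in each orbit and define the others by

$$z^{t+g}=z^t,\qquad\psi^{t+g}(a,b)=\psi^t(a-g,b).$$

Properties (a) and (b) for $j-1$ are preserved.

Let $V$ be the space of functions $\mathbb Z_m\times B_j\to\mathbb R^M$ whose sum over the first argument is zero for every value of the second. The group $\mathbb Z_m$ acts on $V$ by translating the first argument, with no nonzero fixed vector. The dimension is $h=(m-1)|B_j|M$. Define

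$$\bar\psi^t(b)=\frac1m\sum_{a\in\mathbb Z_m}\psi^t(a,b),\qquad f(t)(a,b)=\psi^t(a,b)-\bar\psi^t(b).$$

Then $f$ is equivariant, and Proposition 2 applies.

Let $t$ be neutral, with associated set $I$. By Carathéodory's theorem, there are points $t^0,\dots,t^h$ that agree with $t$ outside $I$, and convex weights $\theta_l$, such that $\sum_l\theta_lf(t^l)=0$. The values of $f$ lie in a finite set that depends only on $M$ and $j$. We fix in advance one weight vector for each tuple of such values that admits one. Thus the weights also lie in a finite set that depends only on $M$ and $j$. Put

$$\tilde z=\sum_l\theta_lz^{t^l},\qquad\tilde\psi=\sum_l\theta_l\bar\psi^{t^l}.$$

Their entries belong to a finite set $E_j\subset[0,1]$ that is independent of $n$, $\sigma$, $v$ and $t$.

The equation $\sum_l\theta_lf(t^l)=0$ says that $\sum_l\theta_l\psi^{t^l}(a,b)=\tilde\psi(b)$ for all $a$ and $b$. If customer $i$ is outside $I$ and is not exceptional for any $t^l$, then

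$$\tilde z_i=\sum_l\theta_l\psi^{t^l}(t_i,v_i)=\tilde\psi(v_i).$$

Hence $(\tilde z,\tilde\psi)$ satisfies (a) with $a_j=(h+1)a_{j-1}+h$. Also, by (2),

$$\mathbb E_w\,r_\sigma(\tilde z,\langle w,t,v\rangle)\le h+\sum_l\mathbb E_w\,r_\sigma(z^{t^l},\langle w,t^l,v\rangle)\le h+(h+1)C_{j-1}\sqrt{n\ln n}=:R.$$

It remains to remove the dependence of $\tilde z$ on $t$. Since $v$ is fixed, $\tilde z$ is determined by $\tilde\psi$, its exceptional customers and their rows. There are at most

$$|E_j|^{M^2}\,(n+1)^{a_j}\,|E_j|^{Ma_j}$$

possibilities. Combining this count with Proposition 2, one matrix $z$ arises from a fraction at least $n^{-\kappa}$ of all $t\in\mathbb Z_m^n$, where $\kappa$ depends only on $M$ and $j$.

The function $t\mapsto\mathbb E_w\,r_\sigma(z,\langle w,t,v\rangle)$ is at most $R$ on these points. By (2), it is finite everywhere and changes by at most one when a coordinate of $t$ changes. Lemma 1(a) bounds its mean by $R+\sqrt{\kappa n\ln(n)/2}$. Since $(w,t)$ is uniform on $A_j^n$ and $n\ln n\ge1$, property (b) holds with $C_j=h+(h+1)C_{j-1}+\sqrt{\kappa/2}$. □

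For $j=s$ the group $B_j$ is trivial, so the matrix no longer depends on the plan. This proves the main result.

**Theorem 1.** *For every $M\ge2$ there is a constant $C(M)$ such that, for all $n\ge M$, every labeling rule with $M$ labels satisfies*

$$\rho(\sigma)\le C(M)\sqrt{n\ln n}.$$

### 3.3 Rules with Additional Labels

The constant in Theorem 1 grows quickly with $M$, and the theorem does not cover the representatives rule. A second argument handles both issues, at the price of a larger exponent.

It uses reverse hypercontractivity [16, Corollary 1.11]. On a finite product probability space, let $T$ be the operator that resamples each coordinate independently with probability $\varepsilon\in(0,1)$. For positive $f$, that result gives $\exp(\mathbb E\ln Tf)\ge(\mathbb Ef^\varepsilon)^{1/\varepsilon}$. By a limit, every nonempty set $D$ satisfies

$$\mathbb E\ln T\mathbf 1_D\ge\varepsilon^{-1}\ln\mathbb P(D).\tag{4}$$

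**Theorem 2.** *Every labeling rule with $L\ge M$ labels satisfies $\rho(\sigma)\le5Mn^{2/3}(\ln L)^{1/3}$.*

*Proof.* Let $\delta=M(\ln(L)/n)^{1/3}$. We must show $\rho(\sigma)\le5\delta n$. As $\rho(\sigma)\le n$, we may assume $\delta<1$. Note that $n\delta^2\ge1$.

Identify $[M]$ with $\mathbb Z_M$. For each $u$ there is an injection $\iota:\mathbb Z_M\to[L]$ with $\iota\circ u=\sigma(\langle u\rangle)$. There are at most $L^M$ injections, so for one of them the set

$$D=\{u\mid\iota\circ u=\sigma(\langle u\rangle)\}$$

has density at least $L^{-M}$.

Draw $y$ uniformly from $\mathbb Z_M^n$. Independently for each $g\in\mathbb Z_M$, obtain $y^g$ from $y+g$ by resampling each coordinate with probability $\varepsilon=\delta/M$. Jensen's inequality and (4) give

$$\mathbb P(y^g\in D\text{ for all }g)=\mathbb E\prod_gT\mathbf 1_D(y+g)\ge\exp(-M^2\ln(L)/\varepsilon)=e^{-n\delta^2}.$$

Let $S$ be the set of coordinates that are resampled at least once. Then $\mathbb Ee^{|S|}\le e^{2\delta n}$, so $|S|>2\delta n+n\delta^2+1$ has probability at most $e^{-n\delta^2-1}$. Consequently, with probability at least $e^{-n\delta^2-1}$, all $y^g$ lie in $D$ and $|S|\le4\delta n$.

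Condition on the resampling and on the restriction of $y$ to $S$. The other coordinates of $y$ remain uniform. We obtain a fixed set $S$ with $|S|\le4\delta n$ and fixed vectors $a^g\in\mathbb Z_M^S$ with the following property. For a fraction at least $e^{-n\delta^2-1}$ of all $u\in\mathbb Z_M^n$, the $M$ assignments

$$u^g=(a^g\text{ on }S,\ \ u+g\text{ outside }S)$$

all belong to $D$.

The matrix $z=\frac1M\sum_gx(\iota\circ u^g)$ does not depend on $u$. Its rows in $S$ are fixed by the $a^g$, and its other rows are uniform on the image of $\iota$. Since $d(\langle u^g\rangle,\langle u\rangle)\le|S|$, we have $r_\sigma(z,\langle u\rangle)\le4\delta n$ for these $u$. Lemma 1(a) yields

$$\rho(\sigma)\le4\delta n+\sqrt{n(n\delta^2+1)/2}\le5\delta n.\qquad\square$$

Thus, for fixed $M$, a radius proportional to $n$ requires exponentially many labels.

### 3.4 Consequences for the Lagrangian Bound

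If the vehicles of a plan $P$ have loads $n_1,\dots,n_M$, zeros included, its *imbalance* is $b(P)=\frac12\sum_\ell|n_\ell-n/M|$. For a permutation $\pi$ of the customers, let $\sigma^\pi$ be the rule that applies $\sigma$ after renumbering them by $\pi$.

**Theorem 3.** *Fix an instance, plans $P_1,\dots,P_K$, a rule $\sigma$ and $\eta\in(0,1)$. Let $\pi$ be uniformly random, and put $R_k=b(P_k)+\rho(\sigma)+\frac12\sqrt{nM}$. With probability at least $1-\eta$,*

$$\mathrm{LD}(\sigma^\pi)\le\sum_kp_k\max\Big\{F_k(Q)\ \Big|\ d(Q,P_k)\le R_k+\sqrt{2n\ln(K/\eta)}\Big\}.$$

*If each $P_k$ minimizes $F_k$, and $F_k(Q)\le F_k(P_k)+\Gamma d(Q,P_k)$ for all $k$ and $Q$, then*

$$\mathbb E\,\mathrm{LD}(\sigma^\pi)\le\mathrm{WS}+\Gamma\sum_kp_kR_k.\tag{5}$$

*Proof.* Let $z$ attain $\rho(\sigma)$. After permuting its rows, inequality (3) holds for $\sigma^\pi$ with radii $r_\sigma(z,\pi P_k)$.

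Fix $k$, and let $n_1,\dots,n_M$ be the loads of $P_k$. Draw $U$ uniformly. Remove uniformly chosen customers from the vehicles whose load exceeds $n_\ell$, and distribute them at random to fill the deficits. The result has the prescribed loads, and its law is invariant under permutations of the customers. Its plan is therefore distributed as $\pi P_k$.

At most $b(P_k)+b(\langle U\rangle)$ customers have moved. By (2), in this coupling,

$$r_\sigma(z,\pi P_k)\le b(P_k)+g(U),\qquad g(U):=r_\sigma(z,\langle U\rangle)+b(\langle U\rangle).$$

Each load of $U$ has variance at most $n/M$, so $\mathbb Eg\le\rho(\sigma)+\frac12\sqrt{nM}$. This proves (5).

Changing one coordinate changes $g$ by at most two. Hence $g$ exceeds its mean by $\sqrt{2n\ln(K/\eta)}$ with probability at most $\eta/K$. A union bound over $k$ proves the first claim. □

The first claim involves the costs only near the plans $P_k$, so it allows hard constraints that have enough slack there. For fixed $M$, $L=M$ and imbalances of order $\sqrt n$, inequality (5) and Theorem 1 limit the expected gain to $O(\Gamma\sqrt{n\log n})$, for any number of scenarios.

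### 3.5 Connection with Progressive Hedging

The Dynamic Progressive Hedging Heuristic (DPHH) of [12] minimizes $F_k+\lambda_k^\intercal x+\frac\alpha2\|x-\hat x\|^2$ in each scenario. Here $\sum_kp_k\lambda_k=0$, and $\hat x$ is an average of assignment matrices. It stops when all scenarios return the same assignment.

**Corollary 1.** *If the DPHH is run under a rule $\sigma$ with exact subproblem solutions, it cannot stop at an iteration whose weight satisfies $\alpha<(\mathrm{OPT}-\mathrm{LD}(\sigma))/n$. Without a rule, the same holds with* WS *in place of $\mathrm{LD}(\sigma)$.*

*Proof.* The quadratic term lies in $[0,\alpha n]$. A common minimizer is therefore within $\alpha n$ of optimal for each Lagrangian subproblem. Averaging over $k$ gives $\mathrm{OPT}\le\mathrm{LD}(\sigma)+\alpha n$. Without a rule, use Proposition 1. □

## 4 Label-Free Multipliers

We now dualize a description of the plan that has no labels. Let $P(i)$ be the route of customer $i$, and define the $n\times n$ matrix

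$$W(P)_{ij}=\begin{cases}1/|P(i)|,&j\in P(i),\\0,&\text{otherwise.}\end{cases}$$

The subproblems remain mixed-integer linear programs. If the binary variable $c_{ij}$ indicates that $i$ and $j$ share a vehicle, then $W$ is determined by

$$\sum_jW_{ij}=1,\qquad0\le W_{ij}\le c_{ij},\qquad W_{ii}-(1-c_{ij})\le W_{ij}\le W_{ii}.$$

**Proposition 4.** *In the entrywise $\ell_1$ norm, $2d(P,Q)\le\|W(P)-W(Q)\|_1\le6d(P,Q)$.*

*Proof.* See Appendix A.1. □

**Theorem 4.** *Suppose that there are plans $P_k$ and constants $0<\gamma\le\Gamma$ such that*

$$\gamma\,d(Q,P_k)\le F_k(Q)-F_k(P_k)\le\Gamma\,d(Q,P_k)\qquad\text{for all }k\text{ and }Q.$$

*Let $P^*\in\{P_1,\dots,P_K\}$ minimize $\sum_kp_kd(\cdot,P_k)$. Then*

$$\mathrm{LD}(W)-\mathrm{WS}\ge\frac{\gamma}{6\Gamma}\Big(\sum_kp_kF_k(P^*)-\mathrm{WS}\Big)\ge\frac{\gamma}{6\Gamma}(\mathrm{OPT}-\mathrm{WS}).$$

*Proof.* Take optimal random plans $Q_k$ in (1), with common mean $z$, and put $e_k=\|z-W(P_k)\|_1$. Proposition 4 and convexity give $\mathbb EF_k(Q_k)-F_k(P_k)\ge\gamma e_k/6$. Hence $\mathrm{LD}(W)-\mathrm{WS}\ge\frac\gamma6\sum_kp_ke_k$.

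Let $j$ minimize $e_j$. Proposition 4 also gives $d(P_j,P_k)\le(e_j+e_k)/2\le e_k$. Therefore

$$\sum_kp_kF_k(P^*)-\mathrm{WS}\le\Gamma\sum_kp_kd(P_j,P_k)\le\Gamma\sum_kp_ke_k.\qquad\square$$

The plan $P^*$ is the output of the Hamming consensus function of [12, 18] when $d$ replaces the distance between sorted assignments. Each such distance is computed by one bipartite matching.

## 5 A Random Family of Instances

We compare the bounds analytically. Let $K\ge2$, and draw $U_1,\dots,U_K$ independently and uniformly from $[M]^n$. Set

$$p_k=1/K,\qquad P_k=\langle U_k\rangle,\qquad F_k(Q)=d(Q,P_k).$$

Each scenario has an ideal grouping of the customers, and the recourse cost is the number of handovers needed to reach it. Here $\mathrm{WS}=0$.

**Theorem 5.** *For this family:*

*(a) $\mathbb E\,\mathrm{OPT}\ge n/4-\sqrt{n\ln(M!)/8}$, and $\mathrm{LD}(W)\ge\mathrm{OPT}/6$ on every instance.*

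*(b) Every finite nonempty family $\mathcal F$ of rules, fixed before the scenarios are drawn, satisfies*

$$\mathbb E\max_{\sigma\in\mathcal F}\mathrm{LD}(\sigma)\le\max_{\sigma\in\mathcal F}\rho(\sigma)+\sqrt{\frac{n\ln|\mathcal F|}{2K}}.$$

*(c) There is $c(M)>0$ such that the size rule $\sigma$ satisfies $\rho(\sigma)\ge\mathbb E\,\mathrm{LD}(\sigma)\ge c(M)\sqrt n$ for all sufficiently large $n$.*

*Proof.* See Appendix A.1. □

For fixed $M$ and large $n$, this has three consequences.

1. The exponent $1/2$ in Theorem 1 is optimal. On this family, the size rule is within a factor $O(\sqrt{\log n})$ of the best fixed rule with $M$ labels. Even so, it closes a vanishing fraction of the gap.

2. Choosing the rule after seeing the scenarios helps only if the available family is very large. With $L=M$, closing a constant fraction of the expected gap requires $\ln|\mathcal F|=\Omega(nK)$, the order of the size of the instance.

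3. There are at most $M^n$ alignment rules. Aligning all scenarios with the best possible reference therefore closes a fraction $O(K^{-1/2}+\sqrt{\log(n)/n})$ of the expected gap.

## 6 Conclusions and Future Work

For a fixed fleet, balanced scenario optima, costs of at most linear growth and randomly numbered customers, no labeling rule with $M$ labels raises the expected scenario decomposition bound by more than the cost of moving $O(\sqrt{n\log n})$ customers. When the costs also grow at least linearly, label-free multipliers close a constant fraction of the gap.

These results concern the root bound, and symmetry breaking remains useful for pruning a search tree. Theorems 1 and 2 say nothing nontrivial about instances with 10 to 20 customers, such as those in [12], although Proposition 1 applies to them. Tight time windows may violate the growth assumptions. We have run no computational experiments, and the cost of solving the subproblems with the matrix $W$ remains to be measured.

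Two theoretical questions are left open. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1 can be removed. We also do not know the best possible radius when $M$ grows with $n$. Theorem 2 shows that it is $o(n)$ when $M^3\log L=o(n)$, which leaves out fleets with many short routes.

## References

[1] N. Alon. Splitting necklaces. *Advances in Mathematics*, 63:247–253, 1987.

[2] M. Campêlo, V. A. Campos, and R. C. Corrêa. On the asymmetric representatives formulation for the vertex coloring problem. *Discrete Applied Mathematics*, 156:1097–1111, 2008.

[3] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

[4] D. Cifuentes, S. S. Dey, and J. Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.

[5] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

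[6] A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19:65–69, 1983.

[7] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[9] M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13:178–215, 2003.

[10] V. Kaibel, M. Peinhardt, and M. E. Pfetsch. Orbitopal fixing. *Discrete Optimization*, 8:595–610, 2011.

[11] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114:1–36, 2008.

[12] F. Lagos. Scenario consensus algorithms for solving stochastic and dynamic problems. Optimization Online, 2021.

[13] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

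[15] M. Meilă. Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning*, 86:369–389, 2012.

[16] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

[17] J. Peng and Y. Wei. Approximating $k$-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18:186–205, 2007.

[18] Y. Song, M. W. Ulmer, B. W. Thomas, and S. W. Wallace. Building trust in home services—stochastic team-orienteering with consistency constraints. *Transportation Science*, 54:823–838, 2020.

[19] M. Y. Tsang, K. S. Shehadeh, F. E. Curtis, B. Hochman, and T. E. Brentjens. Stochastic optimization approaches for an operating room and anesthesiologist scheduling problem. arXiv:2204.11374.

[20] V. Verdugo, J. Verschae, and A. Wiese. Breaking symmetries to rescue sum of squares in the case of makespan scheduling. arXiv:1811.08539.

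[21] P. Zhang and R. Jiang. Generalized dual decomposition. arXiv:2605.14273.

## A Appendix

### A.1 Mathematical Proofs

*Proof of Proposition 1.* Identify $[M]$ with $\mathbb Z_M$, and let $u$ be optimal for scenario $k$. The assignments $u+g$ have the same cost, and their matrices average to the matrix $\bar x$ with all entries $1/M$. The Lagrangian subproblem therefore has value at most $\min F_k+\lambda_k^\intercal\bar x$. Averaging over $k$ bounds the dual by WS, and zero multipliers attain this value.

For the lexicographic rule, take any $u$ and put

$$y^g=(1,2,\dots,M,\ u_{M+1}+g,\dots,u_n+g).$$

The smallest customer of vehicle $\ell$ is $\ell$, so $y^g=\sigma(\langle y^g\rangle)$. Also $d(\langle y^g\rangle,\langle u\rangle)\le M$. The average of the matrices $x(y^g)$ over $g$ does not depend on $u$. □

*Proof of Proposition 4.* Row $i$ of $W(P)$ is the uniform distribution on $P(i)$. Summing the distances between corresponding rows gives

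$$\|W(P)-W(Q)\|_1=2n-2\sum_{A\in P,\,B\in Q}|A\cap B|\,w_{AB},\qquad w_{AB}=\frac{|A\cap B|}{\max(|A|,|B|)}.$$

The nonnegative matrix $w$ has row and column sums at most one, so it is a convex combination of partial matchings. Under any matching of routes, the total overlap is at most $n-d(P,Q)$. This proves the lower bound.

For the upper bound, it suffices to consider moving one customer $i$ from a route $A$ to a possibly empty route $B$. Row $i$ changes by at most $2$. Each of the other $|A|-1$ rows of $A$ changes by $2/|A|$, and each of the $|B|$ rows of $B$ changes by $2/(|B|+1)$. The total is at most $6$. □

*Proof of Theorem 5.* Scenario indices are taken modulo $K$.

(a) The distance $d(P_k,P_{k+1})$ is the minimum, over $M!$ relabelings, of binomial variables with mean $n(1-1/M)\ge n/2$. Lemma 1(b), applied to their negatives as functions of the $n$ pairs of coordinates, gives

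$$\mathbb E\,d(P_k,P_{k+1})\ge n/2-\sqrt{n\ln(M!)/2}.$$

By the triangle inequality, $\mathrm{OPT}\ge\frac1{2K}\sum_kd(P_k,P_{k+1})$. This proves the first claim. The second is Theorem 4 with $\gamma=\Gamma=1$.

(b) Let $z_\sigma$ attain $\rho(\sigma)$. By (3),

$$\mathrm{LD}(\sigma)\le\frac1K\sum_kr_\sigma(z_\sigma,P_k).$$

The right side has mean $\rho(\sigma)$. It is a function of $nK$ independent coordinates and changes by at most $1/K$ with each of them. Apply Lemma 1(b).

(c) The first inequality is (b) for a single rule. Let $\Delta(P)$ be half the smallest difference between two of the $M$ loads of $P$. We claim that

$$d(Q,P)\ge\frac{\Delta(P)}n\,H(\sigma(Q),\sigma(P)).\tag{6}$$

If $d(Q,P)\ge\Delta(P)$, this follows from $H\le n$. Otherwise, take an assignment $v$ of $Q$ with $H(v,\sigma(P))=d(Q,P)$. Each load changes by less than $\Delta(P)$, so the loads of $v$ are strictly decreasing. Thus $v=\sigma(Q)$, and (6) follows from $\Delta(P)\le n$.

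Take optimal random plans $Q_k$ in (1), with common mean $z$, and write $\Delta_k=\Delta(P_k)$. Since $\|x(u)-x(v)\|_1=2H(u,v)$, inequality (6) gives

$$\mathbb E\,d(Q_k,P_k)\ge\frac{\Delta_k}{2n}\,\|z-x(\sigma(P_k))\|_1.$$

Adding the inequalities for $k$ and $k+1$, and using the triangle inequality, we get

$$\mathrm{LD}(\sigma)\ge\frac1{2Kn}\sum_k\min(\Delta_k,\Delta_{k+1})\,d(P_k,P_{k+1}).\tag{7}$$

By the central limit theorem [8], the difference of two loads of $U_k$, divided by $\sqrt n$, tends to a nondegenerate normal variable. A union bound gives $c'>0$, depending only on $M$, such that $\min(\Delta_k,\Delta_{k+1})\ge c'\sqrt n$ with probability at least $3/4$ for large $n$. By Lemma 1, $\mathbb P(d(P_k,P_{k+1})\le n/4)\le M!\,e^{-n/8}$, which is at most $1/4$ for large $n$. Taking expectations in (7) gives $\mathbb E\,\mathrm{LD}(\sigma)\ge c'\sqrt n/16$. □
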